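\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\U}{\mathcal U}
\newcommand{\Ex}{\mathcal E}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Rm}{\mathcal R}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\br}{\mathbf r}
\newcommand{\mm}{\mathbf m}
\newcommand{\df}{\mathfrak d}
\newcommand{\sW}{\mathsf W}
\newcommand{\sB}{\mathsf B}
\newcommand{\sT}{\mathsf T}
\newcommand{\dB}{\,d\overleftarrow{B}}
\newcommand{\dsB}{\,d\overleftarrow{\mathsf B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
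\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{A Global Maximum Principle for Forward-Backward Doubly Stochastic Systems with Controlled Diffusions and Arbitrary Control Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a pointwise maximum principle for fully coupled, monotone forward-backward doubly stochastic systems. The control domain and all dimensions are arbitrary, and every coefficient may contain the control. To the hypotheses used for convex domains we add only that the derivatives in $(z,Z)$ are Lipschitz in $(z,Z)$. The principle says that the optimal control value solves a cell problem with frozen coefficients. It involves no second-order adjoint equation. We prove a converse for constant frozen data and sufficiently convex costs. When both Brownian motions are scalar, we obtain an algebraic necessary condition for $C^1$ coefficients. An example shows that this algebraic condition is false for vector-valued noise.
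\end{abstract}

\section{Introduction}

Pardoux and Peng \cite{PP} represented the solutions of certain quasilinear stochastic partial differential equations by means of the backward doubly stochastic differential equation (BDSDE)
\[
Y_t=\xi+\int_t^TF(s,Y_s,Z_s)\,ds+\int_t^TG(s,Y_s,Z_s)\dB_s-\int_t^TZ_s\,dW_s ,
\]
which contains a backward It\^o integral in $B$ and a forward one in $W$. Peng and Shi \cite{PS} coupled this equation with its time reversal and solved the resulting forward-backward system (FBDSDE) under a monotonicity condition. With $\zeta=(y,Y,z,Z)$ and a control $v$ taking values in a set $\U$, the system is
\begin{equation}\label{state}
\left\{\begin{aligned}
dy_t&=f(t,\zeta_t,v_t)\,dt+g(t,\zeta_t,v_t)\,dW_t-z_t\dB_t,& y_0&=x_0,\\
dY_t&=-F(t,\zeta_t,v_t)\,dt-G(t,\zeta_t,v_t)\dB_t+Z_t\,dW_t,& Y_T&=\varphi(y_T).
\end{aligned}\right.
\end{equation}
The cost to be minimized is
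\begin{equation}\label{cost}
J(v)=\E\Big[\int_0^Tl(t,\zeta_t,v_t)\,dt+\Phi(y_T)+\gamma(Y_0)\Big].
\end{equation}

Zhang and Shi proved two maximum principles for this problem. In \cite{ZS1} the set $\U$ is arbitrary, but $g$ and $G$ do not contain the control. In \cite[Theorem 6]{ZS2} all coefficients contain the control, but $\U$ is convex, and the conclusion is the local inequality $\ip{H_v}{v-u_t}\ge0$ for the Hamiltonian $H$. Related work treats a single controlled BDSDE \cite{HPW}, second-order expansions of its cost \cite{WL}, state constraints \cite{JWZ} and mean-field BDSDEs \cite{SW}. Without backward noise, nonconvex domains with controlled diffusion are handled by the second-order adjoint equation of Peng \cite{P}. For forward-backward systems see Yong \cite{Y}, Wu \cite{W}, Hu \cite{Hu} and Hu, Ji and Xue \cite{HJX}. We know of no corresponding result for \eqref{state}.

Here we remove the two restrictions of \cite{ZS1,ZS2} together. Freeze $(t,\omega)$ and the optimal values of $y$, $Y$ and the adjoint process. Let $\delta g$, $\delta G$ be the increments of $g$, $G$ in the remaining variables $(z,Z,v)$, and let $\Ex$ be the Weierstrass excess of $H$ in $(z,Z)$. Take auxiliary Brownian motions $\sW,\sB$ indexed by $\R$, whose positions are distributed according to Lebesgue measure. For a control $V$ of this auxiliary system that equals $u_t$ outside a set of finite measure, the equations
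\[
\int_\R\delta g(z,Z,V)\,d\sW=\int_\R z\dsB,\qquad \int_\R Z\,d\sW=\int_\R\delta G(z,Z,V)\dsB
\]
have a unique solution. Our main result, Theorem \ref{main}, states that for almost every $(t,\omega)$ the integral of $\Ex(z,Z,V)$ is nonnegative for every such $V$. It holds in all dimensions. We keep the hypotheses of \cite{ZS2} on the coefficients and add that their derivatives in $(z,Z)$ are Lipschitz in $(z,Z)$. We assume no weak coupling, no second derivatives in $(y,Y)$, and no moments of the adjoint process beyond the second. As in \cite[Section 2]{ZS2}, controls may depend on the past of $W$ and on the future increments of $B$. Our proofs use this freedom, and we claim nothing for controls adapted to $W$ alone.

We replace spike variations by sparse, rapidly oscillating variations whose forward and backward integrals cancel. Several ideas come from deterministic problems. The cell inequality is an analogue of Morrey's quasiconvexity \cite{Mo}, used as a necessary condition as in Meyers \cite{Me}. Lou and Yong \cite{LY} used layered variations for elliptic equations with control in the leading term. Whole-space correctors appear in the theory of topological derivatives \cite{AB,GS,Wa}. The use of Brownian motion under an infinite measure to remove boundary terms follows Gundy and Varopoulos \cite{GV}.

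Section 2 contains the assumptions, and Section 3 the necessary principle. Section 4 gives a sufficient principle for constant frozen data and sufficiently convex costs, and deduces that the cell inequality is sharp. Section 5 derives finite-dimensional conditions for scalar noise and for some systems with vector noise, and recovers the necessary principles of \cite{ZS1,ZS2}. Section 6 has two examples.

\section{Statement of the problem}

Let $W$ and $B$ be independent Brownian motions in $\R^d$ and $\R^m$. Put $\mathcal F_t=\mathcal F^W_t\vee\mathcal F^B_{t,T}$, where $\mathcal F^B_{t,T}$ is generated by the increments of $B$ on $[t,T]$ and null sets are included. A jointly measurable process is \emph{adapted} if its value at $t$ is $\mathcal F_t$-measurable for a.e.\ $t$. A set is adapted if its indicator is. We write $M^2$ for the adapted processes in $L^2(dt\otimes dP)$, and $\|\cdot\|$ for the $L^2$ norm of a process or of a random variable. The same terms are used on any bounded time interval.

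In \eqref{state}, $y,Y,f,F$ take values in $\R^n$, while $w=(z,Z)$ and $(G,g)$ take values in $\mathbb V=\R^{n\times m}\times\R^{n\times d}$. The control domain $\U$ is any nonempty subset of a Euclidean space. Admissible controls are the $\U$-valued elements of $M^2$. Put $A=(-F,f,-G,g)$. All constants in the following assumptions are independent of $(t,\omega)$.

\begin{enumerate}
\item[\textbf{(H1)}] $A(\cdot,\zeta,v)$ and $l(\cdot,\zeta,v)$ are adapted, $A(\cdot,0,0)\in M^2$, and $l(\cdot,0,0)$ is integrable.
\item[\textbf{(H2)}] $A$ is Lipschitz in $(\zeta,v)$, and $\varphi$ is Lipschitz.
\item[\textbf{(H3)}] One of the following holds.
\begin{enumerate}
\item[(a)] For some $\mu>0$ and all values of the arguments,
\[
\ip{A(t,\zeta,v)-A(t,\zeta',v)}{\zeta-\zeta'}\le-\mu|\zeta-\zeta'|^2,\quad \ip{\varphi(y)-\varphi(y')}{y-y'}\ge0 .
\]
\item[(b)] The pair $(-A,-\varphi)$ satisfies (a).
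\item[(c)] $f$ and $g$ do not depend on $(Y,Z)$, and the Lipschitz constants of $g$ in $z$ and of $G$ in $Z$ are less than $1$.
\end{enumerate}
\item[\textbf{(H4)}] $A,l$ are $C^1$ in $(\zeta,v)$, and $\varphi,\Phi,\gamma$ are $C^1$. The derivatives of $l,\Phi,\gamma$ grow at most linearly.
\item[\textbf{(H5)}] $A_w$ and $l_w$ are Lipschitz in $w$, uniformly in the other variables.
\end{enumerate}

With (a) or (b), conditions (H1)--(H4) are those of \cite{ZS2}. Case (c) adds the partially coupled systems. We use (H5) only where it is stated.

We need two facts from \cite[Section 1]{PP}, each also in time-reversed form. First, for $\xi\in L^2(\mathcal F_0)$ and $b,\sigma\in M^2$ there is a unique $(y,z)\in M^2$, with $y$ continuous, such that
\begin{equation}\label{lin}
y_t+\int_0^tz\dB=\xi_t:=\xi+\int_0^tb\,ds+\int_0^t\sigma\,dW .
\end{equation}
It satisfies
\begin{equation}\label{orth}
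y_t=\E[\xi_t\mid\mathcal F^W_T\vee\mathcal F^B_{t,T}],\qquad \E|y_t|^2+\E\int_0^t|z|^2ds=\E|\xi_t|^2 .
\end{equation}
Second, an adapted process with $dX=b\,dt+\sigma\,dW-\rho\dB$ obeys It\^o's formula with the second-order term $\frac12\tr[\phi''(X)(\sigma\sigma^\top-\rho\rho^\top)]\,dt$. We also use Zarantonello's theorem: a Lipschitz, strongly monotone map of a Hilbert space into itself is a bijection with Lipschitz inverse.

The next result is essentially that of \cite{PS,PP}. We include a proof because we need the stability estimate.

\begin{proposition}\label{wp}
Assume (H1)--(H3) and fix an admissible control. Add sources $e\in M^2$ to $A$, $e_0\in L^2(\mathcal F_0)$ to $x_0$, and $e_T\in L^2(\mathcal F_T)$ to $\varphi(y_T)$. Then \eqref{state} has a unique solution in $M^2$. In the norm $\|\zeta\|+\sup_t(\|y_t\|+\|Y_t\|)$ it is a Lipschitz function of $(e,e_0,e_T)$, with a constant depending only on $T$ and the constants in (H2), (H3). The same holds if $\varphi$ is random and $\mathcal F_T$-measurable, with $\varphi(0)\in L^2$.
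\end{proposition}

\begin{proof}
In case (c), each of the two equations is a Lipschitz BDSDE whose noise coefficient is a contraction in its martingale integrand. Apply \cite[Theorem 1.1]{PP} and its energy estimate to the first equation and then to the second. Changing the sign of $(Y,Z)$ reduces (b) to (a).

In case (a), consider the coefficients $\lambda A-(1-\lambda)\zeta$ and $\lambda\varphi$ for $\lambda\in[0,1]$. Let $\hat\zeta$ be the difference of two solutions whose sources differ by $\eta$ in norm. By \eqref{orth}, $\sup_t(\|\hat y_t\|+\|\hat Y_t\|)\le C(\|\hat\zeta\|+\eta)$. It\^o's formula for $\ip{\hat y}{\hat Y}$ gives
\[
(\mu\wedge1)\|\hat\zeta\|^2\le\eta\,(\|\hat\zeta\|+\|\hat y_T\|+\|\hat Y_0\|).
\]
This proves the Lipschitz estimate uniformly in $\lambda$. By the contraction principle, solvability for all sources then propagates in $\lambda$ by steps of fixed length.

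It remains to treat $\lambda=0$. Let $\mathcal K(b,\sigma)=(y,z)$ be the solution operator of \eqref{lin} with $\xi=0$. By It\^o's formula, $\mathcal K^*$ is the operator $(F,G)\mapsto(Y,Z)$ for the backward equation with $Y_T=0$. Up to known terms, the system reads $(y,z)=-\mathcal K(Y,Z)$, $(Y,Z)=\mathcal K^*(y,z)$. It is solvable because $I+\mathcal K\mathcal K^*$ is invertible.
\end{proof}

\section{A necessary maximum principle for arbitrary control domains}

\subsection{The adjoint equation and the excess function}

Assume (H1)--(H4). Fix an admissible control $u$ with trajectory $\bar\zeta$. As in \cite{ZS2}, the Hamiltonian is
\[
H(t,\zeta,v)=\ip{q_t}{f}-\ip{p_t}{F}-\ip{k_t}{G}+\ip{h_t}{g}+l,
\]
where $(p,q,k,h)$ solves
\begin{equation}\label{adj}
\left\{\begin{aligned}
dp&=-H_Y\,dt-H_Z\,dW-k\dB,& p_0&=-\gamma_Y,\\
dq&=-H_y\,dt-H_z\dB+h\,dW,& q_T&=\Phi_y-\varphi_y^\top p_T .
\end{aligned}\right.
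\end{equation}
Derivatives written without arguments are evaluated along $(\bar\zeta,u)$. In cases (a), (b), (c), equation \eqref{adj} satisfies (b), (a), (c) respectively. Thus it has a unique solution in $M^2$. Define
\begin{align*}
\Rm(t;\zeta,v)&=H(t,\bar\zeta_t+\zeta,v)-H(t,\bar\zeta_t,u_t)-\ip{H_\zeta}{\zeta},\\
\Rm_T(x)&=\Phi(\bar y_T+x)-\Phi(\bar y_T)-\ip{\Phi_y}{x}-\ip{p_T}{\varphi(\bar y_T+x)-\varphi(\bar y_T)-\varphi_yx},\\
\Rm_0(x)&=\gamma(\bar Y_0+x)-\gamma(\bar Y_0)-\ip{\gamma_Y}{x}.
\end{align*}

\begin{lemma}\label{ident}
If the admissible control $v$ has trajectory $\bar\zeta+\hat\zeta$, then
\[
J(v)-J(u)=\E\int_0^T\Rm(t;\hat\zeta_t,v_t)\,dt+\E\,\Rm_T(\hat y_T)+\E\,\Rm_0(\hat Y_0).
\]
\end{lemma}

\begin{proof}
Let $\hat H$ and $\hat l$ be the differences of $H$ and $l$ along the two pairs. It\^o's formula for $\ip{q}{\hat y}+\ip{p}{\hat Y}$ gives
\[
\E\big[\ip{q_T}{\hat y_T}+\ip{p_T}{\hat Y_T}-\ip{p_0}{\hat Y_0}\big]=\E\int_0^T\big(\hat H-\hat l-\ip{H_\zeta}{\hat\zeta}\big)dt .
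\]
Insert the boundary conditions and substitute in \eqref{cost}.
\end{proof}

For $\psi=f,F,g,G$ and $w\in\mathbb V$, put
\[
\delta\psi(w,v)=\psi(t,\bar\zeta_t+(0,0,w),v)-\psi(t,\bar\zeta_t,u_t),
\]
and set
\[
\ba=(\delta G,\delta g),\qquad \bb=(\delta f,\delta F),\qquad \Ex(w,v)=\Rm(t;(0,0,w),v).
\]
These functions also depend on $(t,\omega)$. We call $(u_t,\ba,\Ex)$ the \emph{frozen data} at $(t,\omega)$. Note that $\Ex(0,u_t)=0$ and $\Ex_w(0,u_t)=0$.

\subsection{Oscillating variations}

Call a pair $(\sigma,z)\in M^2$ \emph{balanced} if $\int\sigma\,dW=\int z\dB$, the integrals being taken over the whole time interval.

\begin{lemma}\label{bal}
A balanced pair has mean zero at almost every time. Any pair $(\sigma,z)\in M^2$ lies within distance $2\|\xi\|$ of a balanced pair, where $\xi=\int\sigma\,dW-\int z\dB$.
\end{lemma}

\begin{proof}
We have $\E[\xi|W]=\int\E[\sigma_s|W]\,dW_s$. If $\xi=0$, then $\E[\sigma_s|W]=0$, and by symmetry $\E[z_s|B]=0$. In general put $\sigma'=\sigma-\E[\sigma|W]$, so that $\|\sigma'-\sigma\|\le\|\xi\|$. Solve \eqref{lin} with $\sigma'$, zero drift and zero initial value, and call the integrand $z'$. By \eqref{orth} the terminal value vanishes, so $(\sigma',z')$ is balanced. Finally, $\|z'-z\|=\|\xi-\E[\xi|W]\|\le\|\xi\|$.
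\end{proof}

For a finite set $S\subset\U$, let $\mathcal X_S=\mathbb V\times\mathbb V\times(S\cup\{*\})$. Its points are written $c=(w,a,V)$, with $w=(z,Z)$ and $a=(\rho,\sigma)$. The label $*$ means that the control is left unchanged: when a label is used as a control value, $*$ is read as $u_t$. Put
\[
\dist(c,c')=|w-w'|+|a-a'|+1_{V\ne V'},\qquad o=(0,0,*),\qquad |c|=\dist(c,o).
\]
Define $c\oplus c'=(w+w',a+a',V'')$, where $V''=V$ if $V\ne*$ and $V''=V'$ otherwise. This operation is associative and Lipschitz.

\begin{definition}
A \emph{pattern} is an adapted $\mathcal X_S$-valued process $c$ on $[0,1]$ such that $\E\int_0^1|c_s|^2ds<\infty$ and both $(\sigma,z)$ and $(Z,\rho)$ are balanced. Its law is taken under $ds\otimes dP$. We write $\mathcal N_S$ for the closure of the set of these laws in the quadratic Wasserstein distance.
\end{definition}

Let $N$ be a power of $2$ and cut $[0,T]$ into $N$ equal blocks. On each block, evaluate the pattern $c$ at the rescaled time and the rescaled Brownian increments of that block. The resulting process $c^N$ is adapted and balanced on each block. Under $T^{-1}dt\otimes dP$ it has the law of $c$.

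\begin{lemma}\label{avg}
(i) Let $c$ be a pattern with law $\nu$, and let $r\in\{1,2\}$. Let $\psi(s,\omega,x)$ be measurable and continuous in $x\in\mathcal X_S$, with $|\psi|^r\le\kappa(s,\omega)+C|x|^2$ for an integrable $\kappa$. Then for each $t$,
\[
\int_0^t\Big(\psi(s,c^N_s)-\int\psi(s,x)\,\nu(dx)\Big)ds\longrightarrow0\quad\text{in }L^r(P).
\]
(ii) $\mathcal N_S$ is convex, contains $\delta_o$, and is closed under convolution with respect to $\oplus$.
\end{lemma}

\begin{proof}
(i) Suppose first that $\psi=\xi(\omega)1_{[0,s_0]}(s)\chi(x)$ with $\xi$ and $\chi$ bounded. The claim is then the law of large numbers, because the blocks are independent. By density it extends to $\xi(s,\omega)\chi(x)$ with $\xi\in L^r$. Finite sums of such products approximate any $\psi$ with compact support in $x$, in the norm $\|\sup_x|\psi|\|_{L^r}$. Finally, $\E\int_0^T(\kappa+C|c^N|^2)1_{|c^N|>R}\,ds\to0$ as $R\to\infty$, uniformly in $N$, since the law of $c^N$ is fixed.

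(ii) Placing two rescaled patterns on adjacent intervals gives convexity. If $c,c'$ are patterns, then so is $c\oplus c'^N$, with $T=1$. Apply (i) to $\psi(s,\omega,x)=\chi(c_s(\omega)\oplus x)$, for $\chi$ continuous with quadratic growth. This shows that the law of $c\oplus c'^N$ tends to the convolution of the two laws in the Wasserstein distance. Convolution is continuous in this distance, so the claim passes to the closure.
\end{proof}

The next lemma is our variational inequality. It allows a variation of $L^2$ size $\sqrt\theta$, provided that the variation solves the frozen equations up to an error of size $\theta$.

\begin{lemma}\label{loc}
Assume (H1)--(H4) and let $u$ be optimal. For almost every $(t,\omega)$ the following holds. Suppose that for each small $\theta>0$ we have a finite set $S_\theta\subset\U$ and a law $\mu_\theta\in\mathcal N_{S_\theta}$, such that
\begin{equation}\label{small}
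\int\big(|w|^2+|V-u_t|^2\big)d\mu_\theta+\Big(\int|\ba(w,V)-a|^2d\mu_\theta\Big)^{1/2}+\Big|\int\bb(w,V)\,d\mu_\theta\Big|=O(\theta).
\end{equation}
Then $\limsup_{\theta\to0}\theta^{-1}\int\Ex(w,V)\,d\mu_\theta\ge0$.
\end{lemma}

\begin{proof}
\emph{Step 1: selection.} For an integer $M$, let $D_M$ be the set of $(t,\omega)$ with the following property. For each $\theta=1/j$ with $j\ge M$, some law in $\bigcup_S\mathcal N_S$ makes the left side of \eqref{small} less than $M\theta$ and the integral of $\Ex$ less than $-\theta/M$. It suffices to prove that every $D_M$ is null.

The strict inequalities persist if the law is replaced by a nearby pattern law, and its labels are moved slightly into a fixed countable dense subset of $\U$. Wasserstein spaces are separable, so a fixed countable family of patterns suffices. Hence $D_M$ is adapted.

Suppose that its measure $|D_M|$ is positive, and fix $\theta=1/j$. Choose finitely many disjoint adapted sets $D^i\subset D_M$, of total measure at least $|D_M|/2$, and patterns $c^i$ whose laws $\mu^i$ satisfy both inequalities on $D^i$. Let $(w^N,a^N,v^N)$ equal $(c^i)^N$ on $D^i$ and $o$ elsewhere. Reading $*$ as $u_t$, we obtain an admissible control $v^N$. Below, $C$ depends on neither $N$ nor $\theta$.

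\emph{Step 2: cancellation.} We claim that for each $t$, as $N\to\infty$,
\begin{equation}\label{cancel}
\int_0^t\sigma^NdW-\int_0^tz^N\dB\to0,\qquad \int_t^TZ^NdW-\int_t^T\rho^N\dB\to0\quad\text{in }L^2 .
\end{equation}
For a dyadic partition $(t_j)$, consider the $\sigma$-field generated by the sets $(t_j,t_{j+1}]\times\Gamma$ with $\Gamma\in\mathcal F^W_{t_j}\vee\mathcal F^B_{t_{j+1},T}$. Under refinement these $\sigma$-fields increase, and up to null sets they generate the adapted sets. Indeed, products of a continuous function of $t$, a $W$-martingale and a backward $B$-martingale are continuous and span a dense subspace of $M^2$. Hence the conditional expectations $\chi$ of $1_{D^i}$ on these $\sigma$-fields take values in $[0,1]$ and converge to $1_{D^i}$ in $L^2$.

The variables $|(c^i)^N|^2$ are uniformly integrable. Replacing $1_{D^i}$ by $\chi$ therefore changes the integrals in \eqref{cancel} by an arbitrarily small amount, uniformly in $N$. For large $N$, the factor $\chi$ comes out of both stochastic integrals on each block. The complete blocks then cancel, and the one incomplete block has second moment $O(1/N)$. This proves \eqref{cancel}.

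\emph{Step 3: the trajectory.} Put $\bar\bb=\sum_i1_{D^i}\int\bb\,d\mu^i$ and $(f^N,F^N)=\bb(w^N,v^N)-\bar\bb$. Solve
\begin{align*}
d\tilde y&=f^Ndt+\sigma^NdW-\tilde z\dB,&\tilde y_0&=0,\\
d\tilde Y&=-F^Ndt-\rho^N\dB+\tilde Z\,dW,&\tilde Y_T&=0 .
\end{align*}
The orthogonality in \eqref{orth} gives
\[
\E|\tilde y_t|^2+\E\int_0^t|\tilde z-z^N|^2ds=\E\Big|\int_0^tf^Nds+\int_0^t\sigma^NdW-\int_0^tz^N\dB\Big|^2 .
\]
The right side is bounded in $(t,N)$. It tends to $0$ by Lemma \ref{avg}(i) and \eqref{cancel}. The same argument applies to $(\tilde Y,\tilde Z)$. Thus $\tilde\zeta-(0,0,w^N)$, $\tilde y_T$ and $\tilde Y_0$ tend to $0$ in $L^2$.

It follows that $\bar\zeta+\tilde\zeta$ solves \eqref{state} with control $v^N$ and with sources. Up to signs and terms tending to $0$, these sources are $\bar\bb$ and $a^N-\ba(w^N,v^N)$. By Lemma \ref{avg}(i) and the choice of the patterns, their norms are at most $C\theta$ for large $N$. By Proposition \ref{wp}, the trajectory $\bar\zeta+\hat\zeta$ of $v^N$ satisfies
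\[
\hat\zeta=(0,0,w^N)+e,\qquad \|e\|+\|\hat y_T\|+\|\hat Y_0\|\le C\theta .
\]
Using Lemma \ref{avg}(i) again, fix $N=N(\theta)$ so large that also
\[
\|w^N\|^2+\|v^N-u\|^2\le C\theta,\qquad \E\int_0^T\Ex(w^N,v^N)\,dt\le-\frac{|D_M|}{4M}\,\theta .
\]

\emph{Step 4: the cost.} We have
\[
\Rm(t;\hat\zeta,v^N)-\Ex(w^N,v^N)=\int_0^1\ip{H_\zeta(t,\bar\zeta+(0,0,w^N)+\lambda e,v^N)-H_\zeta}{e}\,d\lambda .
\]
The function $H_\zeta(t,\zeta,v)$ is continuous in $(\zeta,v)$ and bounded by $C(1+|(p,q,k,h)|+|\zeta|+|v|)$. It therefore acts continuously from $L^2$ to $L^2$. Hence the expected time integral of the right side is $o(1)\|e\|=o(\theta)$ as $\theta\to0$. For the same reason, $\E\,\Rm_T(\hat y_T)$ and $\E\,\Rm_0(\hat Y_0)$ are $o(\theta)$. Lemma \ref{ident} now gives $J(v^N)<J(u)$ for small $\theta$, a contradiction.
\end{proof}

\subsection{The cell problem}

Let $(\sW,\sB)$ be the coordinate process on $\Omega^\sharp=C(\R;\R^{d+m})$. Let $\mm$ be the $\sigma$-finite measure under which $(\sW_0,\sB_0)$ has Lebesgue distribution and the increments are those of an independent two-sided Brownian motion. By translation invariance, the same description holds with any $(\sW_s,\sB_{s'})$ in place of $(\sW_0,\sB_0)$. A process on $\R\times\Omega^\sharp$ is adapted if its value at $s$ depends only on $(\sW_r)_{r\le s}$ and $(\sB_r)_{r\ge s}$. Let $\mathcal M$ denote the adapted processes in $L^2(ds\otimes d\mm)$.

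Once the outer paths $(\sW_r)_{r\le-R}$ and $(\sB_r)_{r\ge R}$ are fixed, we are in the setting of Section 2 on $[-R,R]$. Integrating over the outer paths and letting $R\to\infty$ defines isometries $\sigma\mapsto\int_\R\sigma\,d\sW$ and $z\mapsto\int_\R z\dsB$ from $\mathcal M$ into $L^2(\mm;\R^n)$.

\begin{lemma}\label{unit}
These isometries have the same range. Hence $\int_\R\sigma\,d\sW=\int_\R\sT\sigma\dsB$ defines a unitary operator $\sT$ from $\mathcal M(\R^{n\times d})$ onto $\mathcal M(\R^{n\times m})$.
\end{lemma}

\begin{proof}
Let $\Pi_R$ be the orthogonal projection of $L^2(\mm)$ onto the functions of $\sW$ and $(\sB_r)_{r\ge R}$. If $|\xi|\le1_{|\sW_0|\le r}1_{|\sB_0|\le r}$, then
\[
|\Pi_R\xi|\le1_{|\sW_0|\le r}\,(\mathsf p_R*1_{|\cdot|\le r})(\sB_R),
\]
where $\mathsf p_R$ is the heat kernel. So $\|\Pi_R\xi\|=O(R^{-m/4})$. By density, $\Pi_R\to0$ strongly.

Let $\sigma$ have bounded support in time. For large $R$, equations \eqref{lin} and \eqref{orth} on $[-R,R]$ give $z\in\mathcal M$ with $\int\sigma\,d\sW-\int z\dsB=\Pi_R\int\sigma\,d\sW$. The right side tends to $0$, and the range of an isometry is closed. This proves one inclusion. The other is symmetric.
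\end{proof}

Fix $(t,\omega)$. Until the end of this section, constants may depend on this point. A \emph{cell control} is an adapted $\U$-valued process $V$ on $\R\times\Omega^\sharp$ such that $V-u_t\in\mathcal M$ and $\{V\ne u_t\}$ has finite measure. The \emph{cell equation} for $w=(z,Z)\in\mathcal M$ is
\begin{equation}\label{cell}
\int_\R\delta g(w_s,V_s)\,d\sW_s=\int_\R z_s\dsB_s,\qquad \int_\R Z_s\,d\sW_s=\int_\R\delta G(w_s,V_s)\dsB_s .
\end{equation}
For processes $w=(z,Z)$ and $a=(\rho,\sigma)$, define the \emph{defect}
\begin{equation}\label{defect}
\df=\|\ba(w,V)-a\|+\Big\|\int\sigma\,d\sW-\int z\dsB\Big\|+\Big\|\int Z\,d\sW-\int\rho\dsB\Big\| .
\end{equation}

\begin{lemma}\label{cellwp}
For each cell control $V$, equation \eqref{cell} has a unique solution $w^V\in\mathcal M$. Moreover, $\|w-w^V\|\le C\df$ for all $w,a\in\mathcal M$, with $C$ independent of $V$.
\end{lemma}

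\begin{proof}
The solutions are the zeros of the Lipschitz map
\[
w\longmapsto\big(\delta G(w,V)-\sT Z,\ \sT^*z-\delta g(w,V)\big)
\]
of $\mathcal M$ into itself. The norm of its value at $w$ is at most $2\df$. Its part $(-\sT Z,\sT^*z)$ is skew-adjoint. So the map is strongly monotone in case (a), and its negative is in case (b). Zarantonello's theorem applies. In case (c), solve $z=\sT\,\delta g(z,V)$ and then $Z=\sT^*\delta G(z,Z,V)$ by contraction, which also gives the estimate.
\end{proof}

Assume now (H5), and define the \emph{cell cost}
\[
\Cc(V)=\int_\R\int_{\Omega^\sharp}\Ex(w^V_s,V_s)\,d\mm\,ds .
\]
The integral converges absolutely, because $|\Ex(w,u_t)|\le C|w|^2$ and $\Ex$ has quadratic growth. Since $\Ex_w$ is Lipschitz in $w$,
\begin{equation}\label{cont}
\iint|\Ex(w,V)-\Ex(w',V)|\le C\|w-w'\|\big(\|w\|+\|w'\|+\|\Ex_w(0,V)\|\big).
\end{equation}

Suppose that $V$ takes finitely many values. Let $S$ be the set of those different from $u_t$, and give $u_t$ the label $*$. Let $\nu$ be the image of $ds\otimes d\mm$ under $c=(w^V,\ba(w^V,V),V)$. Then $\int|c|^2d\nu<\infty$. In the next lemma, masses at the point $o$ are ignored.

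\begin{lemma}\label{approx}
For every $\eta>0$ there is a finite multiple $\nu_\eta$ of a pattern law with the following property. Some measure space carries $\mathcal X_S$-valued maps $c',c''$, with images $\nu$ and $\nu_\eta$, such that $\|\dist(c',c'')\|\le\eta$.
\end{lemma}

\begin{proof}
Let $\Omega_0=\{|\sW_{-R}|\le R',\,|\sB_R|\le R'\}$ and $Q=[-R,R]\times\Omega_0$. This set $Q$ is adapted. Choose $R$ and then $R'$ so that $\iint_{Q^c}|c|^2\le\eta^2$, and replace $c$ by $o$ outside $Q$. By \eqref{cell} and the isometries, the last two terms of \eqref{defect} are then at most $C\eta$.

Under $\mm$ normalized on $\Omega_0$, the two outer paths and the increments on $[-R,R]$ are independent. Every probability law on a Polish space is a Borel image of a Gaussian law. So we can realize the outer paths as functions of $W_{-R}-W_{-R-1}$ and of $B_{R+1}-B_R$, for ordinary Brownian motions on $[-R-1,R+1]$. The truncated process, extended by $o$, becomes an adapted process $c'$ on this interval.

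Use the measure $\mm(\Omega_0)\,ds\otimes dP$. Lemma \ref{bal}, applied to both pairs, gives a balanced process $c''$ with the same labels, at distance at most $C\eta$ from $c'$. After Brownian rescaling it is a pattern. Finally, adjoin $Q^c$ to the measure space and put $c'=c$, $c''=o$ there. Replacing $\eta$ by $\eta/C$ completes the proof.
\end{proof}

We can now prove the main result.

\begin{theorem}[\textbf{Necessary maximum principle}]\label{main}
Assume (H1)--(H5), and let $\U$, $n$, $d$, $m$ be arbitrary. Let $u$ be an optimal control. Then, for almost every $(t,\omega)$, the constant control $u_t(\omega)$ minimizes the cell cost. That is,
\begin{equation}\label{MP}
\int_\R\int_{\Omega^\sharp}\Big[H\big(t,\bar\zeta_t+(0,0,w^V_s),V_s\big)-H(t,\bar\zeta_t,u_t)-\ip{H_w}{w^V_s}\Big]d\mm\,ds\ \ge\ 0
\end{equation}
for every cell control $V$, where $w^V$ solves \eqref{cell}.
\end{theorem}

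\begin{proof}
Fix a point at which Lemma \ref{loc} holds. Any cell control is an $L^2$ limit of finitely valued cell controls $V_j$ with $\{V_j\ne u_t\}\subset\{V\ne u_t\}$. Lemma \ref{cellwp} gives $\|w^{V_j}-w^V\|\le C\|V_j-V\|$. By \eqref{cont} and (H4), $\Cc(V_j)\to\Cc(V)$. So we may assume that $V$ takes finitely many values.

Take $\nu_\theta$ from Lemma \ref{approx} with $\eta=\theta\le1$. Let $X_\tau$, $0\le\tau\le\theta$, be the compound Poisson process in $(\mathcal X_S,\oplus)$ that starts at $o$ and jumps from $x$ to $x\oplus c$ at rate $\nu_\theta(dc)$. The law $\mu_\theta$ of $X_\theta$ is a Poisson mixture of convolution powers of a pattern law. By Lemma \ref{avg}(ii), $\mu_\theta\in\mathcal N_S$. By Lemma \ref{bal}, $w$ and $a$ have integral zero under $\nu_\theta$. Also, $\int|c|^2d\nu_\theta$ is bounded in $\theta$. Therefore
\begin{equation}\label{X2}
\E|X_\tau|^2\le C\theta,\qquad 0\le\tau\le\theta .
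\end{equation}
This bounds the first term of \eqref{small}.

\emph{Step 1: means.} Let $\psi$ be one of $\ba,\bb,\Ex$, viewed as a function on $\mathcal X_S$. Put
\[
\Theta(x,c)=\psi(x\oplus c)-\psi(x)-\psi_w(x)w,\qquad c=(w,a,V).
\]
By (H4) and (H5), the derivative of $\Theta$ in $w$ is bounded by $C|w|+C(1+|x|)1_{V\ne*}$. By (H4), changing the label of $c$ changes $\Theta$ by at most $C(1+|x|+|w|)$. Two points with different labels satisfy $|c'|+|c''|\ge1$. Hence
\[
|\Theta(x,c')-\Theta(x,c'')|\le C(1+|x|)(|c'|+|c''|)\dist(c',c''),\qquad \Theta(x,o)=0 .
\]
Set $\mathcal L\psi(x)=\int\Theta(x,c)\,\nu(dc)$, and define $\mathcal L_\theta\psi$ in the same way with $\nu_\theta$. Then $\mathcal L\psi$ is continuous, and Lemma \ref{approx} gives
\begin{equation}\label{gen}
|\mathcal L\psi(x)|\le C(1+|x|),\qquad |\mathcal L_\theta\psi(x)-\mathcal L\psi(x)|\le C\theta(1+|x|).
\end{equation}
Since $\int w\,d\nu_\theta=0$, the operator $\mathcal L_\theta$ is the generator of $X$. Dynkin's formula, \eqref{X2} and \eqref{gen} yield
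\[
\frac1\theta\,\E\psi(X_\theta)=\frac1\theta\int_0^\theta\E\,\mathcal L_\theta\psi(X_\tau)\,d\tau\longrightarrow\mathcal L\psi(o).
\]
For $\psi=\bb$, this bounds the third term of \eqref{small}. For $\psi=\Ex$, it gives
\begin{equation}\label{lim}
\theta^{-1}\int\Ex\,d\mu_\theta\longrightarrow\int\Ex\,d\nu=\Cc(V).
\end{equation}

\emph{Step 2: the residual.} Put $\br(c)=\ba(w,V)-a$. This function is Lipschitz and vanishes $\nu$-a.e., so $\int|\br|^2d\nu_\theta\le C\theta^2$. Moreover,
\begin{equation}\label{mixed}
|\br(x\oplus c)-\br(x)-\br(c)|\le C|x|\,|c| .
\end{equation}
If both labels are $*$, this follows from (H5) and $\ba(0,u_t)=0$. Otherwise $\max(|x|,|c|)\ge1$, while the left side is at most $C\min(|x|,|c|)$ because $\br$ and $\oplus$ are Lipschitz.

Since $\int a\,d\nu_\theta=0$, we have $\br(X_\theta)=\int_0^\theta\mathcal L_\theta\ba(X_\tau)\,d\tau+N_\theta$ for a martingale $N$ starting at $0$. By \eqref{gen}, the integral has norm $O(\theta)$. By \eqref{mixed} and \eqref{X2},
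\[
\E|N_\theta|^2=\E\int_0^\theta\!\!\int|\br(X_\tau\oplus c)-\br(X_\tau)|^2\,\nu_\theta(dc)\,d\tau\le C\theta(\theta^2+\theta).
\]
Thus $\|\br(X_\theta)\|=O(\theta)$, which bounds the second term of \eqref{small}. Lemma \ref{loc} and \eqref{lim} give $\Cc(V)\ge0$.
\end{proof}

\section{A sufficient maximum principle}

We first transfer the cell cost to bounded intervals.

\begin{lemma}\label{transfer}
Assume (H1)--(H5) and fix frozen data $(u_0,\ba,\Ex)$. Let $w,a,V$ be $M^2$ processes on $[s_0,s_1]$, with $V$ taking values in $\U$. Define $\df$ by \eqref{defect}, with the Brownian motions of this interval in place of $\sW,\sB$. Then there is a cell control $V^\sharp$ with $\|V^\sharp-u_0\|=\|V-u_0\|$ and
\[
\E\int_{s_0}^{s_1}\Ex(w,V)\,ds\ \ge\ \Cc(V^\sharp)-C\df\,\big(\df+\|w\|+\|\Ex_w(0,V)\|\big).
\]
The constant depends only on the frozen data.
\end{lemma}

\begin{proof}
Regard the processes as functionals of the increments of $(\sW,\sB)$ on $[s_0,s_1]$. Keep them on the adapted set $[s_0,s_1]\times\{(\sW_{s_0},\sB_{s_1})\in[0,1]^{d+m}\}$, and put $(0,0,u_0)$ elsewhere. The event has measure $1$ and is independent of the increments, so all norms and integrals are unchanged. Apply Lemma \ref{cellwp} and \eqref{cont}.
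\end{proof}

The next theorem requires no convexity of $\U$, and none of $H$ in $(z,Z,v)$.

\begin{theorem}[\textbf{Sufficient maximum principle}]\label{suff}
Assume (H1)--(H5). Let $u\equiv u_0$ be a control whose frozen data do not depend on $(t,\omega)$ and satisfy $|\Ex_w(0,v)|\le C|v-u_0|$ on $\U$. Suppose that for some $\varepsilon>0$,
\[
\Cc(V)\ge\varepsilon\|V-u_0\|^2\quad\text{for every cell control }V .
\]
There is a number $\kappa_0$, depending only on $\varepsilon$, $T$, the frozen data and the constants in (H2), (H3), with the following property. Suppose that for some $\kappa\ge\kappa_0$ we have $\Rm_T,\Rm_0\ge\kappa|\cdot|^2$ and
\[
\Rm(t;(x,w),v)\ge\Ex(w,v)+\kappa|x|^2-\kappa^{-1}\big(|w|^2+|v-u_0|^2\big)
\]
on $\R^{2n}\times\mathbb V\times\U$. Then $J(v)-J(u)\ge\frac\varepsilon2\|v-u\|^2$ for every admissible $v$.
\end{theorem}

\begin{proof}
Let $v$ have trajectory $\bar\zeta+(x,w)$, where $x=(\hat y,\hat Y)$. Put
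\[
\eta=\|v-u\|,\qquad \beta=\|x\|^2+\|\hat y_T\|^2+\|\hat Y_0\|^2 .
\]
By Proposition \ref{wp}, $\|(x,w)\|\le C\eta$. The differences of the drifts along the two pairs therefore have norm at most $C\eta$. Let $a$ be the corresponding difference of $(G,g)$. Then $|a-\ba(w,v)|\le C|x|$.

Cut $[0,T]$ into $N$ equal windows. In the $j$th window choose $t_j$ at which $\E|x_t|^2$ is at most its average over that window. Put $t_0=0$ and $t_{N+1}=T$. Then $\sum_j\E|x_{t_j}|^2\le C_N\beta$.

Restrict $(w,a,v)$ to $[t_j,t_{j+1}]$, extend it to $[0,T]$ by $(0,0,u_0)$, and let $\df_j$ be its defect. By \eqref{state}, each difference of stochastic integrals in $\df_j$ is an increment of $\hat y$ or $\hat Y$ minus a drift integral over an interval of length at most $2T/N$. Hence
\[
\df^2:=\sum_j\df_j^2\le C_N\beta+CN^{-1}\eta^2 .
\]
Apply Lemma \ref{transfer} for each $j$, sum, and use the Cauchy--Schwarz inequality. For a sufficiently large fixed $N$, Young's inequality gives
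\[
\E\int_0^T\Ex(w,v)\,dt\ge\varepsilon\eta^2-C\df(\df+\eta)\ge\tfrac34\varepsilon\eta^2-C'\beta .
\]
By Lemma \ref{ident}, $J(v)-J(u)\ge(\frac34\varepsilon-C\kappa^{-1})\eta^2+(\kappa-C')\beta$. This proves the claim for large $\kappa$.
\end{proof}

It follows that, among conditions on the frozen data at one point, \eqref{MP} is sharp in the following sense.

\begin{corollary}\label{sharp}
Let $(u_0,\ba,\Ex)$ be the frozen data, at one point, of any admissible control in a problem satisfying (H1)--(H5). Suppose that they satisfy \eqref{MP} and that $|\Ex_w(0,v)|\le C|v-u_0|$ on $\U$. Then for each $\varepsilon>0$, the triple $(u_0,\ba,\Ex+\varepsilon|v-u_0|^2)$ is the frozen data, at every point, of the unique optimal control of a problem satisfying (H1)--(H5).
\end{corollary}

\begin{proof}
Take $(G,g)=\ba$, $x_0=0$ and $\varphi=0$. Take $(f,F)=(-Y,y)$, $(Y,-y)$ or $(0,0)$ in cases (a), (b), (c) respectively. Let
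\[
l=\Ex(w,v)+\varepsilon|v-u_0|^2+\kappa(|y|^2+|Y|^2),\qquad \Phi=\gamma=\kappa|\cdot|^2 .
\]
For $u\equiv u_0$ the trajectory and the adjoint process vanish, so $H=l$. Theorem \ref{suff} applies for large $\kappa$.
\end{proof}

\section{Applications to finite-dimensional optimality conditions}

The first condition needs only the smoothness assumed in \cite{ZS2}.

\begin{theorem}\label{alg}
Assume (H1)--(H4), let $\U$ and $n$ be arbitrary, and let $u$ be optimal. For almost every $(t,\omega)$ and all $v\in\U$, the following statements hold.

(i) Let $d=m=1$. For each choice of sign, taken the same in both equations, the system
\begin{equation}\label{pm}
\Delta_z=\pm\,\delta g(\Delta,v),\qquad \Delta_Z=\pm\,\delta G(\Delta,v)
\end{equation}
has a unique solution $\Delta=(\Delta_z,\Delta_Z)$. It satisfies
\[
H(t,\bar y_t,\bar Y_t,\bar z_t+\Delta_z,\bar Z_t+\Delta_Z,v)-H(t,\bar\zeta_t,u_t)\ \ge\ \ip{H_z}{\Delta_z}+\ip{H_Z}{\Delta_Z}.
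\]

(ii) For arbitrary $d$ and $m$, the same inequality holds whenever
\[
\delta g(\Delta,v)=e\alpha^\top,\quad\Delta_z=e\beta^\top,\quad\Delta_Z=e'\alpha^\top,\quad\delta G(\Delta,v)=e'\beta^\top
\]
for some $e,e'\in\R^n$ and unit vectors $\alpha\in\R^d$, $\beta\in\R^m$.
\end{theorem}

\begin{proof}
Unique solvability of \eqref{pm} follows as in Lemma \ref{cellwp}, with $\pm1$ in place of $\sT$. So it suffices to prove (ii).

Put $\xi_s=\alpha^\top W_s+\beta^\top(B_1-B_s)$. Let $\Psi$ be smooth and $1$-periodic. Since $|\alpha|=|\beta|$, the second-order terms in It\^o's formula cancel, and
\[
\int_0^1\Psi'(\lambda\xi_s)\alpha^\top dW_s-\int_0^1\Psi'(\lambda\xi_s)\beta^\top\dB_s=\frac{\Psi(\lambda\xi_1)-\Psi(\lambda\xi_0)}{\lambda}.
\]
Consider $(w_s,a_s)=\Psi'(\lambda\xi_s)(\Delta,\ba(\Delta,v))$. Give it the label $v$ when $\lambda\xi_s\bmod1$ lies in $[0,\theta)$, and the label $*$ otherwise. By Lemma \ref{bal}, this process is within $O(1/\lambda)$ of a pattern.

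The variable $\xi_s$ is standard normal, so $\lambda\xi_s\bmod1$ becomes uniformly distributed as $\lambda\to\infty$. After taking this limit, let $\Psi'$ tend to $1_{[0,\theta)}-\theta$ in $L^2(0,1)$. We find that $\mathcal N_{\{v\}}$ contains the law $\mu_\theta$ with
\[
\text{mass }\theta\text{ at }\big((1-\theta)\Delta,(1-\theta)\ba(\Delta,v),v\big),\qquad\text{mass }1-\theta\text{ at }\big(-\theta\Delta,-\theta\ba(\Delta,v),*\big).
\]
At both points $\ba(w,V)-a=O(\theta)$, and at the second point $\bb=O(\theta)$. Thus \eqref{small} holds. Since $\Ex_w(0,u_t)=0$, we have $\int\Ex\,d\mu_\theta=\theta\,\Ex(\Delta,v)+o(\theta)$. Lemma \ref{loc} gives $\Ex(\Delta,v)\ge0$.
\end{proof}

\begin{remark}
Both earlier principles follow in all dimensions, without (H5). If $g$ and $G$ do not contain the control, take $\Delta=0$ in (ii). This gives $H(t,\bar\zeta_t,v)\ge H(t,\bar\zeta_t,u_t)$, as in \cite{ZS1}. If $\U$ is convex, apply Lemma \ref{loc} to the constant patterns $(0,0,u_t+\theta(v-u_t))$. This gives $\ip{H_v}{v-u_t}\ge0$, which is \cite[Theorem 6]{ZS2}.
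\end{remark}

Next we deduce from Theorem \ref{main} a condition of Peng's type, in which algebraic equations take the place of the second-order adjoint equation. Fix $(t,\omega)$ and let $\ba'=\ba_w(0,u_t)$. A \emph{decoupling} consists of unit vectors $\alpha\in\R^d$, $\beta\in\R^m$, matrices $K,L\in\R^{n\times n}$, and linear maps $\Gamma:\R^n\to\R^{n\times d}$, $\Lambda:\R^n\to\R^{n\times m}$, such that for all $x\in\R^n$,
\begin{equation}\label{ric}
\ba'(x\beta^\top,K\Gamma x)=(Kx\beta^\top,\Gamma x),\qquad \ba'(-L\Lambda x,x\alpha^\top)=(\Lambda x,-Lx\alpha^\top).
\end{equation}
Let $\Gamma_ix$ and $\Lambda_ix$ be the columns of $\Gamma x$ and $\Lambda x$. We also require that $P\mapsto\sum_i\Gamma_i^\top P\Gamma_i$ and $Q\mapsto\sum_i\Lambda_i^\top Q\Lambda_i$ have spectral radius less than $1$. If $H$ is $C^2$ in $w$, write $H_{ww}[\cdot]$ for its Hessian form at $(\bar\zeta_t,u_t)$. There are then unique symmetric matrices $P,Q$ with
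\begin{equation}\label{lyap}
\begin{aligned}
\ip{Px}{x}-\textstyle\sum_i\ip{P\Gamma_ix}{\Gamma_ix}&=H_{ww}[(x\beta^\top,K\Gamma x)],\\
\ip{Qx}{x}-\textstyle\sum_i\ip{Q\Lambda_ix}{\Lambda_ix}&=H_{ww}[(-L\Lambda x,x\alpha^\top)].
\end{aligned}
\end{equation}

\begin{theorem}\label{peng}
Assume (H1)--(H5), let $A$ and $l$ be $C^2$ in $w$, and let $u$ be optimal. For almost every $(t,\omega)$, every decoupling, every $v\in\U$ and every solution of
\begin{equation}\label{hjx}
\Delta_z=-L\,\delta G(\Delta,v),\qquad \Delta_Z=K\,\delta g(\Delta,v),
\end{equation}
we have, with $(\hat G,\hat g)=\ba(\Delta,v)$,
\begin{equation}\label{second}
\Ex(\Delta,v)+\tfrac12\tr(\hat g^\top P\hat g)+\tfrac12\tr(\hat G^\top Q\hat G)\ge0 .
\end{equation}
\end{theorem}

Equation \eqref{hjx} is a two-sided analogue of the algebraic equation of Hu, Ji and Xue \cite{HJX}.

\begin{proof}
\emph{Step 1.} Fix $x\in\R^n$, and let $\psi$ be square integrable for the standard normal law. Consider on $[0,1]$ the equation
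\begin{equation}\label{far}
dy=\Gamma z'\,dW-z'\beta^\top\dB,\qquad y_0=x\,\psi(\beta^\top B_1),
\end{equation}
with $z'$ taking values in $\R^n$. We solve it as a series $\sum_{j\ge0}(y^j,z^j)$ of solutions of \eqref{lin} for the noises $W$ and $\beta^\top B$. The term $j=0$ has initial value $y_0$ and $\sigma=0$. The term $j+1$ has initial value $0$ and $\sigma=\Gamma z^j$.

Give $\R^n$ the Euclidean norm whose matrix $\Sigma$ solves $\Sigma=I+\sum_i\Gamma_i^\top\Sigma\Gamma_i$. In this norm $\Gamma$ is a strict contraction. By \eqref{orth}, the series converges geometrically, uniformly for $\|\psi\|\le1$.

If $\psi$ is the Hermite polynomial of degree $i$, then $z^j$ lies in the chaos of order $i-j-1$ of $\beta^\top B$, with kernels depending on $W$. It vanishes for $j\ge i$. By \eqref{orth}, $y^j_1=0$ unless $j=i$. Thus each map $\psi\mapsto y^j_1$ has rank at most one, and $\psi\mapsto y_1$ is compact. Let $\psi=1_{(r,\infty)}$ and $\pi_r=\|\psi\|^2$. As $r\to\infty$, $\psi/\|\psi\|$ tends weakly to $0$. Hence
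\begin{equation}\label{tail}
\E|y_1|^2\le\eta_r^2\,\pi_r|x|^2,\qquad\text{with }\eta_r\to0 .
\end{equation}
The same holds for the time-reversed equation with $\Lambda$ and $\alpha$.

\emph{Step 2.} Work on $[-1,1+\varepsilon]$ with the event
\[
D=\{\alpha^\top(W_0-W_{-1})>r\}\cap\{\beta^\top(B_{1+\varepsilon}-B_\varepsilon)>r\},
\]
which has probability $\pi_r^2$. Let $V=v$ on $[0,\varepsilon]\times D$, and $V=u_t$ elsewhere. On $[0,\varepsilon]$ put
\begin{align*}
y_s&=1_D\big[\hat g(W_s-W_0)+\Delta_z(B_\varepsilon-B_s)\big],\\
Y_s&=1_D\big[\Delta_Z(W_s-W_0)+\hat G(B_\varepsilon-B_s)\big].
\end{align*}
By \eqref{hjx}, $Y_\varepsilon=Ky_\varepsilon$ and $y_0=-LY_0$. Continue $y$ to the right by \eqref{far}, and put $Y=Ky$ there. Here $x$ is a random vector independent of the increments on $[\varepsilon,1+\varepsilon]$. Continue $Y$ to the left by the time-reversed equation, and put $y=-LY$ there. Define $w$ and $a$ by $dy=\sigma\,dW-z\dB$ and $dY=Z\,dW-\rho\dB$.

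On $[0,\varepsilon]$ we have $w=1_D\Delta$ and $a=\ba(w,V)$. Outside $[0,\varepsilon]$ we have $a=\ba'w$ by \eqref{ric}, and $w/\sqrt\varepsilon$ has a square-integrable distribution that does not depend on $\varepsilon$. By dominated convergence, $\|\ba(w,V)-a\|=o(\sqrt\varepsilon)$ for fixed $r$. With \eqref{tail} this gives
\[
\df\le C\eta_r\pi_r\sqrt\varepsilon+o(\sqrt\varepsilon),\qquad \|w\|+\|\Ex_w(0,V)\|\le C\pi_r\sqrt\varepsilon .
\]
Lemma \ref{transfer} and Theorem \ref{main} yield $\E\int\Ex(w,V)\,ds\ge-C\eta_r\pi_r^2\varepsilon-o(\varepsilon)$.

Dominated convergence also gives
\[
\E\int\Ex(w,V)\,ds=\varepsilon\pi_r^2\,\Ex(\Delta,v)+\tfrac12\,\E\int_{s\notin[0,\varepsilon]}H_{ww}[w_s]\,ds+o(\varepsilon).
\]
By It\^o's formula, \eqref{lyap} and \eqref{tail},
\[
\E\int_\varepsilon^{1+\varepsilon}H_{ww}[w_s]\,ds=\E\ip{Py_\varepsilon}{y_\varepsilon}-\E\ip{Py_{1+\varepsilon}}{y_{1+\varepsilon}}=\varepsilon\pi_r^2\big(\tr(\hat g^\top P\hat g)+O(\eta_r^2)\big).
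\]
The interval $[-1,0]$ gives the corresponding term with $Q$ and $\hat G$. Divide by $\varepsilon\pi_r^2$, let $\varepsilon\to0$, and then let $r\to\infty$.
\end{proof}

\begin{proposition}
In each of the following cases there is a decoupling for which \eqref{hjx} has a unique solution.
\begin{enumerate}
\item[(i)] (H3)(a) holds and $d=m=1$.
\item[(ii)] (H3)(a) holds, $g_z=0$, $G_Z=0$, and $G_z$, $g_Z$ act by left multiplication by $n\times n$ matrices.
\item[(iii)] (H3)(c) holds and $G$ does not depend on $z$. In this case $\Delta=0$, so the first term of \eqref{second} is $H(t,\bar\zeta_t,v)-H(t,\bar\zeta_t,u_t)$.
\end{enumerate}
In (ii) and (iii), all dimensions and the unit vectors $\alpha,\beta$ are arbitrary.
\end{proposition}

\begin{proof}
In (iii), take $K=L=0$, $\Gamma x=g_z(x\beta^\top)$ and $\Lambda x=G_Z(x\alpha^\top)$. In (ii), take $K=G_z$, $L=-g_Z$ and $\Gamma=\Lambda=0$.

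In (i), take $\alpha=\beta=1$ and write $\ba'=(G',g')$. For a sequence $w_j=(z_j,Z_j)$, consider the system
\[
z_1=x,\qquad z_{j+1}-g'w_j=0,\qquad G'w_{j+1}-Z_j=0\qquad(j\ge1).
\]
Pair the last two left sides with $Z_j$ and $z_{j+1}$, and sum over $j$. When $x=0$, the result is $\sum_j(\ip{G'w_j}{z_j}-\ip{g'w_j}{Z_j})\ge\mu\sum_j|w_j|^2$. By the Lax--Milgram theorem, the system has a unique solution in $\ell^2$ for each $x$.

Put $\Gamma x=z_2$ and $Kx=G'w_1$. Uniqueness, applied to the shifted sequence, gives $Z_1=K\Gamma x$ and $z_j=\Gamma^{j-1}x$. Hence the first identity in \eqref{ric} holds, and $\Gamma$ has spectral radius less than $1$. Along the solution, the sum $\sum_j(\ip{G'w_j}{z_j}-\ip{g'w_j}{Z_j})$ telescopes to $\ip{Kx}{x}$, so $\ip{Kx}{x}\ge\mu|x|^2$. In the same way, the system $Z_1=x$, $Z_{j+1}=G'w_j$, $z_j=g'w_{j+1}$ gives $\Lambda x=Z_2$ and $Lx=-g'w_1$, with $\ip{Lx}{x}\ge\mu|x|^2$.

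In (i) and (ii), the solutions of \eqref{hjx} are therefore the zeros of the strongly monotone Lipschitz map $\Delta\mapsto(\delta G+L^{-1}\Delta_z,\ K^{-1}\Delta_Z-\delta g)$.
\end{proof}

\section{Examples}

In both examples $\U=\{0,1\}$ and $n=d=m$. The coefficients are
\[
f=-Y,\quad F=y,\quad g=vI-Z,\quad G=z,\quad x_0=0,\quad\varphi=0,
\]
\[
l=l_0(w,v)+\kappa(|y|^2+|Y|^2),\qquad \Phi=\gamma=\kappa|\cdot|^2 .
\]
Condition (H3)(a) holds with $\mu=1$. Neither \cite{ZS1} nor \cite{ZS2} applies. We test the control $u\equiv0$. For the functions $l_0$ below, its trajectory and adjoint process vanish, and $\Ex=l_0$. The cell equation reads $z=\sT(VI-Z)=\sT Z$. Hence
\begin{equation}\label{exsol}
Z=\tfrac12VI,\qquad z=\tfrac12\sT(VI).
\end{equation}

\subsection{Example 1}

Let $n=1$ and $l_0=z^2+Z^2+bzv-\lambda v$. For $v=1$, the solutions of \eqref{pm} are $\Delta=(\pm\frac12,\frac12)$. By Theorem \ref{alg}, whatever $\kappa$ is, $u$ can be optimal only if
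\[
\lambda\le\tfrac12(1-|b|).
\]
On the other hand, \eqref{exsol} and the unitarity of $\sT$ give
\[
\Cc(V)=(\tfrac12-\lambda)\|V\|^2+\tfrac b2\ip{\sT V}{V}\ge\big(\tfrac12(1-|b|)-\lambda\big)\|V\|^2 .
\]
By Theorem \ref{suff}, $u$ is optimal for large $\kappa$ whenever $\lambda<\frac12(1-|b|)$. So the threshold is exact.

The classical inequality $H(t,\bar\zeta_t,1)\ge H(t,\bar\zeta_t,0)$ reads $\lambda\le0$. It fails for $(b,\lambda)=(0,\frac14)$, although $u$ is optimal for large $\kappa$. It holds strictly for $(b,\lambda)=(3,-\frac12)$, where Theorem \ref{alg} excludes $u$.

\subsection{Example 2}

Let $n\ge2$ and $l_0=\lambda v-2v\tr z$, with $1<\lambda<n$. By \eqref{exsol} and the definition of $\sT$,
\[
\Cc(V)=\lambda\|V\|^2-\sum_{i=1}^n\Big\langle\int_\R V\,d\sW^i,\int_\R V\dsB^i\Big\rangle_{L^2(\mm)} .
\]
We claim that the sum is at most $\|V\|^2$. By density we may assume that $V$ vanishes outside $[-R,R]$, and we may fix the outer paths.

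Let $V(s;\mathsf I,\mathsf J)$ be the Wiener chaos kernels of $V_s$. Here $\mathsf I$ and $\mathsf J$ are finite sets of pairs (time, coordinate). The set $\mathsf I$ refers to $\sW$ before $s$, and $\mathsf J$ to $\sB$ after $s$. The kernels are normalized so that $\|V\|^2=\int V(s;\mathsf I,\mathsf J)^2\,ds\,d\mathsf I\,d\mathsf J$. Integration against $d\sW^i$ adjoins $(s,i)$ to $\mathsf I$ as its last point. Integration against $d\overleftarrow{\sB}^i$ adjoins it to $\mathsf J$ as its first point. The sum therefore equals
\[
\sum_i\int_{\mathsf I<s<s'<\mathsf J}V\big(s;\mathsf I,\{(s',i)\}\cup\mathsf J\big)\,V\big(s';\mathsf I\cup\{(s,i)\},\mathsf J\big)\,ds\,ds'\,d\mathsf I\,d\mathsf J .
\]
The square of each factor, summed over $i$ and integrated, is at most $\|V\|^2$. The Cauchy--Schwarz inequality proves the claim.

Thus $\Cc(V)\ge(\lambda-1)\|V\|^2$, and by Theorem \ref{suff} the control $u\equiv0$ is optimal for large $\kappa$. However, $\Delta_z=\Delta_Z=\frac12I$ solves \eqref{pm} with $v=1$ and the plus sign, and
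\[
\Ex(\Delta,1)=\lambda-n<0 .
\]
So Theorem \ref{alg}(i) does not extend to $d=m\ge2$, and the cell equation in Theorem \ref{main} cannot be replaced by \eqref{pm}.

\end{document}
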